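# Exact error rates of cost-based selection in sequential Monte Carlo minimization of smooth nondegenerate costs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sequential Monte Carlo; cost-reference particle filter; dynamic optimization; uniform convergence; lower bounds

## Abstract

We study sequential Monte Carlo minimization, in which $M$ random paths are repeatedly extended and selected according to their costs. We consider smooth additive costs on bounded convex sets that grow quadratically away from an interior minimizer, uniformly in the horizon. The propagation densities are bounded above and below. We prove that exponential selection on the accumulated cost, with no resetting, approximates the whole minimizing path uniformly in the horizon. At a suitable temperature, the expected excess cost per step and the time-averaged squared error are $O(\log\log M/\log^2M)$.

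We also prove lower bounds for every such problem whose minimizer is, in a quantitative sense, not greedy and whose horizon is at least $4\log M$. On these problems the above rate is exact, whereas the bootstrap particle filter has error at least of order $1/\log M$ at every temperature. If the dimension is at least two, the best error among all rules that see the current particles only through their accumulated costs is exactly of order $1/\log^2M$.

## 1. Introduction

We address the accuracy of the sequential Monte Carlo minimization (SMCM) algorithms of Míguez [1], which extend the cost-reference particle filters of [2]. The main result of [1] shows that some particle comes close to the last state of a minimizing path. It allows the number of particles to grow with time and does not identify that particle. Whether the cheapest path found by the algorithm approaches the whole minimizer is raised in [1, Section 4.1] as a hard question. The difficulty is that the optimal state at time $t$ depends on later observations, while a particle is never revised.

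For a fixed horizon, convergence was subsequently proved in [4], which also analyzes the particle Viterbi method of [3]. Recent sample bounds for pruning by cost in trajectory optimization still grow with the horizon [5]. Time-uniform results for particle filters, such as [6], concern a distribution at a fixed temperature rather than a minimizer. The lower bounds of [7,8] concern sampling from specially constructed models. To our knowledge, the accuracy that selection by cost can sustain over an arbitrary horizon has not been determined.

We determine it for smooth additive costs on bounded convex sets, with uniform quadratic growth and propagation densities bounded above and below. Accuracy is measured by the expected excess cost per step. The lower bounds require a horizon of at least $4\log M$.

- Selection with weights $\exp(-\gamma C_t)$, where $C_t$ is the accumulated cost, has error of exact order $1/(\gamma\log M)$. This holds for $1\le\gamma\le a\log M/\log\log M$, where $a>0$ is a constant. In particular, it converges even at a fixed temperature.
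- If the minimizer is not greedy (Assumption 4), the best error over all $\gamma$ is of exact order $\log\log M/\log^2M$. Resetting the costs, as the bootstrap filter does, or using any fixed forgetting factor, gives error at least of order $1/\log M$.
- If in addition the dimension is at least two, no rule based on accumulated costs improves on the order $1/\log^2M$. A rule that is told the running costs of the minimizer attains this order.

The lower bounds hold on each individual problem that satisfies the assumptions, including convex quadratic ones.

A correction of order $\log^{-2}M$ is familiar from the branching–selection systems of Brunet and Derrida [9,10]. There the increments are independent and each particle has a fixed number of children. Here the offspring numbers are unrestricted, and the obstruction comes from the hidden state. When the increments are independent, exponential selection is a version of Muller's ratchet, whose travelling-wave description [11] guided our upper bound. We also borrow storage functions from control theory [12], unnormalized particle measures from [13], and particle systems with one prescribed path from [14].

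Sections 2 and 3 introduce the notation and the algorithms. Section 4 states the results, Section 5 gives examples and Section 6 concludes. The proofs are in the appendices.

## 2. Notation

We write $|x|$ for the Euclidean norm, $v_n$ for the volume of the unit ball of $\mathbb R^n$, $x_{u:t}=(x_u,\dots,x_t)$ and $y^+=\max(y,0)$. A particle at time $t$ carries its whole path. If $\pi$ is a probability mass function (pmf) on the particles and $f$ is a function of the path, then $\pi(f)$ is the weighted average of $f$.

The observations are fixed, so that $\mathbb P$ and $\mathbb E$ refer to the randomness of the algorithm. The $\sigma$-algebra $\mathcal F_t$ is generated by the particles up to time $t$ and their genealogy. The letters $b$ and $B$ denote positive constants that may change from line to line. They depend only on $n$ and the constants in the assumptions in force, and never on $M$, the horizon or the selection rule.

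## 3. Sequential Monte Carlo minimization

### 3.1. Cost functions

Fix a horizon $T$, search regions $\mathcal X_1,\dots,\mathcal X_T\subset\mathbb R^n$ and an initial set $\mathcal X_0=\{x_0\}$. The cost of a path is

$$C_t(x_{1:t})=\sum_{s=1}^t c_s(x_{s-1},x_s),$$

where the observation at time $s$ is absorbed into the real-valued marginal cost $c_s$. An unknown initial state is covered by letting $c_1$ ignore $x_0$.

### 3.2. Algorithm

Let $\rho_t(\cdot\mid x)$ be a propagation density on $\mathcal X_t$ for each $x\in\mathcal X_{t-1}$.

1. *Initialization.* Place $M$ particles at $x_0$, with cost zero.
2. *Recursive step,* for $t=1,\dots,T$.
   - (a) *Selection.* Assign offspring numbers, with sum $M$, to the particles at time $t-1$.
   - (b) *Propagation.* Each child independently draws $x_t\sim\rho_t(\cdot\mid x_{t-1})$ and adds $c_t(x_{t-1},x_t)$ to the cost of its parent.
3. *Output.* Return the path $\hat x_{1:T}$ of a particle with the least cost $C_T$.

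A selection rule is **cost-based** if it sees the current generation only through the sorted list of its accumulated costs. It assigns an offspring number to each entry of the list, with ties ordered at random. The rule may be randomized. It may also use the states and genealogy of all earlier generations, and complete knowledge of the problem, including future observations.

This class contains beam selection and rank-based selection. It also contains multinomial resampling with weights that are any function of the costs.

### 3.3. Particle filtering and SMCM

For $\gamma>0$ and $\lambda\in[0,1]$, give each particle the score

$$S_t=\lambda S_{t-1}+c_t(x_{t-1},x_t),\qquad S_0=0 .$$

In **exponential selection**, the $M$ parents are drawn independently from the pmf

$$\pi_t(i)\propto\exp(-\gamma S_t^{(i)}).$$

For $\lambda=0$ this is the bootstrap filter [15] with transitions $\rho_t$ and likelihoods $e^{-\gamma c_t}$. For $0<\lambda<1$ the score has a forgetting factor, as in [2]. For $\lambda=1$ we have $S_t=C_t$, so the rule is cost-based; this corresponds to the selection function $s(c)=c$ of [1]. In every case a step takes $M$ cost evaluations and requires no knowledge of $T$.

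## 4. Time-uniform convergence

### 4.1. Cost minimizers

Let $x^*_{1:T}$ minimize $C_T$, and put $x_0^*=x_0$, $c_t^*=c_t(x^*_{t-1},x^*_t)$ and $C_t^*=C_t(x^*_{1:t})$. For $t<T$, the number $C_t^*$ need not be the minimum of $C_t$. The error of an algorithm is

$$\mathcal E=\frac1T\,\mathbb E\big[C_T(\hat x_{1:T})-C_T^*\big].$$

### 4.2. Assumptions and notation

**Assumption 1.** Each $\mathcal X_t$ is compact and convex, with diameter at most $D$. Each $c_t$ is continuously differentiable near $\mathcal X_{t-1}\times\mathcal X_t$. On that set its gradient is bounded by $L$ and is $L$-Lipschitz.

**Assumption 2.** There are $r_0,\mu>0$ such that $\mathcal X_t$ contains the ball of radius $r_0$ about $x_t^*$ for $1\le t\le T$, and every path satisfies

$$C_T(x_{1:T})-C_T^*\ge\mu\sum_{t=1}^T|x_t-x_t^*|^2 .$$

**Assumption 3.** There is $\kappa\in(0,1]$ with $\kappa\le\rho_t(x'\mid x)\le1/\kappa$ for all $t$, $x\in\mathcal X_{t-1}$ and $x'\in\mathcal X_t$.

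The cost need not be convex. Assumption 3 describes propagation with only a rough knowledge of the dynamics, for example by a truncated Gaussian density of fixed width.

Write $z_t=x_t-x_t^*$ and let $p_t=\nabla_2c_t(x^*_{t-1},x^*_t)$ be the gradient in the second argument, with $p_0=0$. Optimality gives $p_T=0$ and $\nabla_1c_{t+1}(x_t^*,x^*_{t+1})=-p_t$ for $1\le t<T$. Since $z_0=0$, Taylor's formula yields

$$c_t-c_t^*=p_t\cdot z_t-p_{t-1}\cdot z_{t-1}+Q_t(z_{t-1},z_t),\qquad |Q_t|\le\tfrac L2\big(|z_{t-1}|^2+|z_t|^2\big).\tag{1}$$

Summing over $t$ and using Assumption 2, we obtain

$$\frac{\mathcal E}{L}\le\frac1T\sum_{t=1}^T\mathbb E|\hat x_t-x_t^*|^2\le\frac{\mathcal E}{\mu}.$$

Every bound on $\mathcal E$ is therefore also a bound on the mean squared error of the whole path.

If $x_t^*$ minimized $c_t(x^*_{t-1},\cdot)$, then $p_t$ would vanish. The last assumption says that the minimizer is not greedy in this way.

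**Assumption 4.** There is $P\in(0,\infty)$ with $\sum_{t=1}^{T-1}|p_t|^{-2}\le PT$.

### 4.3. Exact rates

In all three theorems $M\ge M_0$, where $M_0$ depends only on $n$ and the constants in the assumptions.

**Theorem 1.** *Under Assumptions 1–3 there is a constant $a>0$ with the following property. Exponential selection with $\lambda=1$ and $1\le\gamma\le a\log M/\log\log M$ satisfies*

$$\mathcal E\le\frac{B}{\gamma\log M}\quad\text{for every }T,\qquad\qquad \mathcal E\ge\frac{b}{\gamma\log M}\quad\text{if }T\ge4\log M .$$

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(i) There is a cost-based rule, which uses the numbers $C_t^*$, with $\mathcal E\le B/\log^2M$ for every $T$.*

*(ii) If Assumption 4 also holds, $n\ge2$ and $T\ge4\log M$, then every cost-based rule has $\mathcal E\ge b/\log^2M$.*

**Theorem 3.** *Let Assumptions 1–4 hold and $T\ge4\log M$. For every $\gamma>0$ and $\lambda\in[0,1]$, exponential selection satisfies*

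$$\mathcal E\ge b\,\frac{\log(1+m)}{m\log M},\qquad m=\min\Big\{\frac1{1-\lambda},\ \log M\Big\},$$

*where $m=\log M$ if $\lambda=1$.*

Under Assumptions 1–4, with $n\ge2$ and $T\ge4\log M$, the results combine as follows.

| Selection | Order of $\mathcal E$ |
|---|---|
| Bootstrap filter or fixed $\lambda<1$, any $\gamma$ | at least $1/\log M$ |
| Accumulated cost ($\lambda=1$), best $\gamma$ | exactly $\log\log M/\log^2M$ |
| Best cost-based rule | exactly $1/\log^2M$ |

Thus, over long horizons, the best cost-based rule needs $\exp(\Theta(1/\delta))$ particles for a root mean squared path error $\delta$. The constant $a$ need not be known in practice: the choice $\gamma=\log M/(\log\log M)^2$ is admissible for large $M$ and loses one further factor $\log\log M$.

The intuition for Theorem 1 is that, for $\lambda=1$, the product of the weights along a path is $\exp\{-\gamma\sum_s(t-s+1)c_s\}$. A decision taken $j$ steps ago is judged at inverse temperature about $\gamma j$, so the algorithm anneals its own past. The population can keep alternatives alive for about $\log M$ steps, which gives the error $1/(\gamma\log M)$. The unequal temperatures also reward paths that postpone their costs. This gain in log-weight is of order $\gamma\sum_{j\le\log M}1/j$, and it must stay below $\log M$.

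The intuition for Theorem 2 comes from (1). An accumulated quadratic error $F$ can be concealed from the rule by a displacement of size $F/|p_t|$ along $-p_t$. Doing so for $k$ steps adds a further error of order $kF^2$. Errors of order $1/k$ can therefore stay invisible for $k$ steps. When $k$ is about $\log M$, paths with such errors outnumber more accurate paths by a factor greater than $M$.

**Remark.** A smooth look-ahead term does not change the exponent unless it cancels the gradients $p_t$. Selecting by $C_t+R_t(x_t)$, with $R_0=R_T=0$, amounts to replacing $c_t$ by $c_t+R_t(x_t)-R_{t-1}(x_{t-1})$. This leaves $C_T$ unchanged. If the new costs satisfy Assumption 1, the theorems apply with $p_t+\nabla R_t(x_t^*)$ in Assumption 4.

## 5. Examples

### 5.1. A linear tracking problem

Let $x_0=0$, $|y_t|\le1$ and

$$c_t(x,x')=\tfrac12|x'-y_t|^2+\tfrac12|x'-x|^2 ,$$

with uniform propagation on the ball of radius 2. The minimizer is $x^*=Gy$, where $G$ is the inverse of the tridiagonal matrix with diagonal $(3,\dots,3,2)$ and off-diagonal entries $-1$. The entries of $G$ are nonnegative and its row sums are at most one. Hence Assumptions 1–3 hold with $r_0=1$ and $\mu=1/2$, uniformly in $T$.

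For $1\le t<T$ we have $p_t=x^*_{t+1}-x^*_t$. The equations for column $t+1$ of $G$ give $G_{t+1,t+1}\ge1/3$ and $G_{t,t+1}\le G_{t+1,t+1}/2$. The coefficient of $y_{t+1}$ in $p_t$ is thus at least $1/6$.

Suppose that the observations are independent, with uniformly bounded densities. Then $|p_t|\le r$ has probability $O(r^n)$. For $n\ge3$, the mean of $|p_t|^{-2}$ is bounded, so Assumption 4 holds with probability $1-O(1/P)$, uniformly in $T$.

For $n=2$, truncation shows that the sum of $|p_t|^{-2}$ over $k+1$ consecutive times is $O(k\log k)$ with probability at least $1/2$. Lemma 4 then gives a lower bound of order $1/(\log^2M\,\log\log M)$ for cost-based rules, on average over the observations.

### 5.2. Nonlinear dynamics

Let

$$c_t(x,x')=\tfrac12|x'-y_t|^2+\tfrac12|x'-f_t(x)|^2,$$

where the Jacobian of $f_t$ is $L'$-Lipschitz. Suppose that Assumptions 1 and 3 hold. Let $x^*$ be a stationary path at distance at least $r_0$ from the boundaries, with residuals $|x_t^*-f_t(x^*_{t-1})|\le1/(2L')$.

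Bound the second square from below by its tangent at the residual, and expand $f_t$ to first order. The linear terms cancel by stationarity, leaving $C_T-C_T^*\ge\frac14\sum_t|z_t|^2$. Theorem 1 therefore applies, although the maps $f_t$ may be chaotic and the cost may be nonconvex.

## 6. Conclusions

Under Assumptions 1–3, an SMCM algorithm approximates the whole minimizing path, in time-averaged mean square, with a number of particles independent of the horizon. When the minimizer is not greedy and the horizon is long:

- keeping the accumulated costs gives an almost quadratic gain in accuracy over resetting them; and
- in dimension at least two, the resulting algorithm is optimal among cost-based rules up to a factor $\log\log M$.

The lower bounds do not cover methods that relink particles, such as [3], or propagation densities that concentrate as $M$ grows. We have not treated nearly tied global minima, general cost-based lower bounds for $n=1$, or upper bounds for $\lambda<1$.

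## Appendix A. Proof of the upper bounds

We prove the upper bound of Theorem 1 and Theorem 2(i) together. After one auxiliary result, we show by induction that a sizeable part of the population stays below a slowly rising level.

### A.1. An auxiliary result

Write $E_t=C_t-C_t^*$ and $A=L+LD/2$.

**Lemma 1.** *There are path functions $\sigma_t$, with $\sigma_0=0$ and $\sigma_T=E_T$, such that*

$$\mu|z_t|^2\le\sigma_t-\sigma_{t-1}\le L\big(|z_{t-1}|^2+|z_t|^2\big),\qquad |E_t-\sigma_t|\le A|z_t| .$$

**Proof.** Let $U_t(z)$ be the minimum of $\sum_{s>t}(Q_s-\mu|z_s|^2)$ over all continuations from $z_t=z$, with $U_T=0$. By (1) and Assumption 2, the same sum over a whole path is nonnegative. Hence $U_0(0)=0$.

Continuing along $x^*$ gives $U_t(z)\le L|z|^2/2$. Following $x^*$ up to time $t-1$ gives $Q_t(0,z)+U_t(z)\ge0$. Thus $|U_t(z)|\le L|z|^2/2$.

Put $\sigma_t=\sum_{s\le t}Q_s+U_t(z_t)$. The inequality $U_{t-1}\le Q_t-\mu|z_t|^2+U_t$ gives the lower bound on the increment. The bounds on $Q_t$, $U_t$ and $U_{t-1}$ give the upper bound. Finally, $E_t-\sigma_t=p_t\cdot z_t-U_t(z_t)$. ∎

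Set $\tau_t=\sigma_t+L|z_t|^2$. Lemma 1 implies

$$\tau_t\le\tau_{t-1}+2L|z_t|^2.\tag{A.1}$$

### A.2. The two selection rules

We will choose a constant $K\ge1$ and then a constant $a\in(0,1]$. Until they are chosen, $b$ and $B$ do not depend on them. Put

$$k=\lfloor a\log M\rfloor,\qquad\varepsilon=\frac1{\gamma k},\qquad T_0=\lceil\log^3M\rceil .$$

Let $e_t=\min_iE_t^{(i)}$. Define levels $s_t$ by $s_0=0$ and, with $\bar e_t=\max(e_t,s_t)$,

$$s_{t+1}=\begin{cases}\bar e_t+2\log M+\varepsilon&\text{if $t$ is a positive multiple of $T_0$,}\\ s_t+\varepsilon&\text{otherwise.}\end{cases}$$

Parents are drawn independently from the pmf $\pi_t$ proportional to

$$w_t=\exp\min\{\bar K,\,-\gamma(E_t-s_t)\}.$$

- **Case I:** $\bar K=\infty$ and $\gamma$ is as in Theorem 1. The terms $C^*_t$ and $s_t$ cancel on normalization, so this is exponential selection with $\lambda=1$. Here $\gamma\log k\le a\log M$.
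- **Case II:** $\bar K=K$ and $\gamma=k$. This is the rule of Theorem 2(i).

In both cases $1\le\gamma\le k$ for large $M$, so that $k^{-2}\le\varepsilon\le k^{-1}$ and $\gamma\sqrt\varepsilon\le1$. It suffices to prove $\mathcal E\le B\varepsilon$.

The cheapest particle has weight at least $e^{-\gamma(\bar e_t-s_t)}$. Since $\gamma\ge1$, it follows that

$$\pi_t(E_t>\bar e_t+\log M+x)\le e^{-x},\qquad x\ge0.\tag{A.2}$$

### A.3. Leading and lagging paths

Fix a block of times $(t_0,t_1]$, where $t_0$ is a multiple of $T_0$ and $t_1=\min(t_0+T_0,T)$. Condition on $\mathcal F_{t_0}$, so that the levels in the block are deterministic. In Sections A.3 and A.4, read $s_{t_0}$ as $s_{t_0+1}-\varepsilon$.

Call a path *leading* at time $t$ if $\tau_t\le s_t$, and *lagging* otherwise. For large $M$,

$$\pi_{t_0}(\text{leading})\ge1/2.\tag{A.3}$$

This is immediate for $t_0=0$. Otherwise it follows from (A.2) and $\tau_t\le E_t+AD+LD^2$.

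**Lemma 2.** *There is a constant $B_1\ge1$, independent of $K$ and $a$, with the following property. Let $t_0\le u<t\le t_1$, and continue any path $x_{1:u}$ using the propagation densities, without selection. Then*

$$\mathbb E\prod_{v=u+1}^tw_v\mathbf 1\{\tau_v>s_v\}\le e^{\Xi}\Lambda^{t-u},$$

*where $\Lambda=B_1\varepsilon^{n/2}$ and $\Xi=B(1+K)a\log M$.*

**Proof.** Consider a path that lags throughout $(u,t]$ and let $d_v=s_v-\sigma_v$. Then $d_v<L|z_v|^2\le LD^2$. For $v\ge u+2$, Lemma 1 gives $d_v\le(L/\mu)(d_{v-1}-d_v+\varepsilon)$, that is,

$$d_v\le\frac{L}{L+\mu}(d_{v-1}+\varepsilon).$$

Hence there is a deterministic positive integer $j_0\le B\log k$ such that $d_v\le B\varepsilon$ for $v\ge u+j_0$.

Each of the first $j_0$ weights is at most $e^{B\gamma}$ in Case I and at most $e^K$ in Case II. Moreover, $\varepsilon^{-nj_0/2}\le k^{nj_0}\le e^{Bk}$. These steps can therefore be absorbed into $e^\Xi$. In particular, the lemma holds if $t-u\le j_0$.

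Now let $j=t-u-j_0>0$. For $v>u+j_0$ put $v'=\max(u+j_0,v-k)$. Then

$$\sigma_v-s_v\ge-B\varepsilon-k\varepsilon+\mu\sum_{v'<l\le v}|z_l|^2 .$$

Since $\gamma k\varepsilon=1$, we obtain

$$X_v:=-\gamma(E_v-s_v)\le B+\gamma A|z_v|-\gamma\mu\sum_{v'<l\le v}|z_l|^2 .$$

Write $i=\min(t-v+1,k)$. Let $\eta_v=1$ in Case I and $\eta_v=i/k$ in Case II. In both cases $\log w_v\le\eta_vX_v+(1-\eta_v)K$. Summing and exchanging the order of summation gives

$$\sum_{v>u+j_0}\log w_v\le Kk+Bj+\sum_{v>u+j_0}\big(\gamma A\eta_v|z_v|-\gamma\mu\nu_v|z_v|^2\big),$$

where $\nu_v=\sum_{l=v}^{\min(t,v+k-1)}\eta_l$. In both cases $\nu_v\ge i^2/(2k)$, and in Case I we have $\nu_v=i$.

Bound each propagation density by $1/\kappa$ and integrate the coordinates separately, using

$$\int_{\mathbb R^n}e^{\gamma A\eta|z|-\gamma\mu\nu|z|^2}dz\le\Big(\frac{2\pi}{\gamma\mu\nu}\Big)^{n/2}\exp\Big(\frac{\gamma A^2\eta^2}{2\mu\nu}\Big).$$

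Because $1/(\gamma\nu_v)\le2\varepsilon(k/i)^2$, the product of the first factors is at most

$$(B\varepsilon^{n/2})^j(k^k/k!)^n\le(B\varepsilon^{n/2})^je^{nk}.$$

The sum $\sum_v\gamma\eta_v^2/\nu_v$ is at most $\gamma(1+\log k)+j$ in Case I and at most $2j$ in Case II. The terms proportional to $j$ determine $B_1$, and all the others are absorbed into $\Xi$. ∎

Next define

$$\chi_t=\mathbf 1\{\tau_t\le s_t\}\exp\Big\{-\frac{2K}{\varepsilon}\Big(\tau_t-s_t+\frac K\gamma\Big)^+\Big\}.$$

On leading paths, $e^{-2K^2k}\le\chi_t\le1$. We use the unnormalized measures

$$\Gamma_t(f)=\pi_t(f)\prod_{v=t_0+1}^t\Big(\frac1M\sum_iw_v^{(i)}\Big).$$

They satisfy $\Gamma_t(f)=\Gamma_{t-1}(1)M^{-1}\sum_iw_t^{(i)}f^{(i)}$, and consequently

$$\mathbb E[\Gamma_t(f)\mid\mathcal F_{t-1}]=\Gamma_{t-1}\Big(\int w_tf\,\rho_t\,dx_t\Big).\tag{A.4}$$

**Lemma 3.** *The constant $K$ can be chosen so that, for large $M$ and whenever $\pi_{t-1}(\chi_{t-1})\ge M^{-1/2}$,*

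$$\mathbb P\big\{\Gamma_t(\chi_t)<2\Lambda\,\Gamma_{t-1}(\chi_{t-1})\mid\mathcal F_{t-1}\big\}\le1/M .$$

**Proof.** Let $\delta=\sqrt{\varepsilon/(4L)}$, which is at most $r_0$ for large $M$. Consider a leading parent and a child with $|z_t|\le\delta$. Put $y=\tau_{t-1}-s_{t-1}$ and $y'=\tau_t-s_t$. By (A.1), $y'\le y-\varepsilon/2$. By Lemma 1 and $\gamma\delta\le B$,

$$\log w_t\ge\min(K,-\gamma y')-B.$$

If $y'\le-K/\gamma$, then $\chi_t=1$ and $w_t\ge e^{K-B}$. Otherwise $\chi_t\ge e^K\chi_{t-1}$ and $w_t\ge e^{-B}$. Every particle therefore satisfies

$$w_t\chi_t\ge e^{K-B}\xi,\qquad\xi=\chi_{t-1}\mathbf 1\{|z_t|\le\delta\}.$$

Given $\mathcal F_{t-1}$, the $M$ variables $\xi$ are independent and identically distributed in $[0,1]$. Their mean is at least $\kappa v_n\delta^n\pi_{t-1}(\chi_{t-1})$, which exceeds $M^{-2/3}$ for large $M$. By Chernoff's inequality, their average is at least half their mean, except with probability at most $\exp(-M^{1/3}/8)\le1/M$. Outside that event,

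$$\Gamma_t(\chi_t)\ge be^K\varepsilon^{n/2}\Gamma_{t-1}(\chi_{t-1}).$$

Choose $K$ so that $be^K\ge2B_1$. ∎

With $K$ fixed, choose $a$ so that $\Xi+2K^2k\le\frac14\log M$.

### A.4. Induction within a block

For $t_0<u<t\le t_1$, let $W_{u,t}$ be the $\Gamma_t$-mass of the paths that lead at time $u$ and lag throughout $(u,t]$. Let $W_{t_0,t}$ be the mass of those that lag throughout $(t_0,t]$. Iterating (A.4) and using Lemma 2, together with (A.3) when $u=t_0$, gives

$$\mathbb E[W_{u,t}\mid\mathcal F_u]\le2M^{1/4}\Lambda^{t-u}\Gamma_u(\chi_u).$$

Call the block *successful* if both of the following hold:

- $W_{u,t}\le2M^{3/8}\Lambda^{t-u}\Gamma_u(\chi_u)$ for all $t_0\le u<t\le t_1$;
- $\Gamma_t(\chi_t)\ge2\Lambda\Gamma_{t-1}(\chi_{t-1})$ at every time in the block for which $\pi_{t-1}(\chi_{t-1})\ge M^{-1/2}$.

By Markov's inequality and Lemma 3, the block fails with probability at most $T_0^2M^{-1/8}+T_0/M\le M^{-1/9}$.

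We claim that $\pi_t(\chi_t)\ge M^{-1/2}$ throughout a successful block. This holds at $t_0$ by (A.3). If it holds at all times before $t$, then $\Gamma_u(\chi_u)\le(2\Lambda)^{u-t}\Gamma_t(\chi_t)$ for $t_0\le u<t$. Hence

$$\Gamma_t(1)=\Gamma_t(\text{leading})+\sum_{u=t_0}^{t-1}W_{u,t}\le\big(M^{1/4}+2M^{3/8}\big)\Gamma_t(\chi_t)\le M^{1/2}\Gamma_t(\chi_t),$$

which proves the claim. In particular, a leading particle exists at time $t_1$.

### A.5. Summation over blocks

Let $h_t=(e_t-s_t)^+$. After a successful block, Lemma 1 gives $h_{t_1}\le AD$, and $h_{t_1}=0$ if $t_1=T$.

To control failures, let $G_t$ be the value of $(E_t-\bar e_t)^+$ at the first parent drawn from $\pi_t$. By (A.2), $\mathbb E G_t^2\le B\log^2M$. Also $e_{t+1}\le\bar e_t+G_t+2LD$, so that

$$h_{t_1}\le\sum_{t=t_0}^{t_1-1}(G_t+2LD).$$

By the Cauchy–Schwarz inequality, failure contributes at most $BT_0M^{-1/18}\log M\le\varepsilon$ to $\mathbb Eh_{t_1}$.

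The level is restarted at most $T/T_0$ times. Therefore

$$\mathbb Ee_T\le\mathbb Es_T+\varepsilon\le\varepsilon T+\frac T{T_0}(AD+\varepsilon+2\log M)+\varepsilon\le B\varepsilon T,$$

where we used $(\log M)/T_0\le\varepsilon$. This proves $\mathcal E\le B\varepsilon$. ∎

## Appendix B. Proof of Theorem 2(ii)

**Lemma 4.** *Let Assumptions 1–3 hold, with $n\ge2$ and $k=\lceil\log M\rceil$. Let $I=\{u,\dots,u+k\}\subset\{1,\dots,T-1\}$ and suppose that $\Sigma_I=\sum_{t\in I}|p_t|^{-2}<\infty$. For any cost-based rule, with probability at least $1/2$, every particle at time $u+k$ satisfies*

$$\sum_{t\in I}|z_t|^2\ge b/\Sigma_I .$$

**Proof.** Take a constant $R\ge\max(4,1/r_0)$ so large that

$$\theta=3\kappa^{-2}(2/R)^{n-1}\le\frac1{128e^2}.$$

This is where $n\ge2$ is used. Put $F=1/(16L^2R^4\Sigma_I)$.

*Step 1: covering the accurate paths.* Let $h=\sqrt{F/(16(k+1))}$. To a path with $\sum_I|z_t|^2\le F/16$, associate the radii

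$$\delta_t=\frac{2LR^2F}{|p_t|}+h\big\lceil|z_t|/h\big\rceil .$$

Then $|z_t|\le\delta_t$. Each of the two terms has Euclidean norm at most $\sqrt F/2$ as a vector indexed by $I$, so $\sum_I\delta_t^2\le F$. By Cauchy–Schwarz, the integers $\lceil|z_t|/h\rceil$ sum to at most $2(k+1)$. At most $\binom{3(k+1)}{k+1}\le8^{k+1}$ sequences of radii can therefore arise.

Fix one such sequence. Condition on $\mathcal F_u$ and fix a particle at time $u$ with $|z_u|\le\delta_u$. Call a descendant of this particle at time $t$ *narrow* if $|z_s|\le\delta_s$ for $u\le s\le t$. Call it *wide* if $|z_s|\le R\delta_s$ for $u\le s\le t$. Narrow descendants are also wide.

*Step 2: comparing cost densities.* By (1), the cost of a descendant at time $t$ equals, up to a shift common to all descendants,

$$\ell=p_t\cdot z_t+\sum_{s=u+1}^tQ_s .$$

Since $|p_t|\le L$, we have $R\delta_t\le R\sqrt F\le|p_t|/(4LR)\le r_0$. On wide paths,

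$$\Big|\sum_{s=u+1}^tQ_s\Big|\le LR^2F\le\tfrac12|p_t|\delta_t,\qquad|\nabla_2c_t-p_t|\le LR\sqrt F\le\tfrac12|p_t| .$$

Thus, for a wide parent and $|z_t|\le R\delta_t$, the derivative of $\ell$ in the direction of $p_t$ lies between $|p_t|/2$ and $3|p_t|/2$.

Let $J=[-\frac32|p_t|\delta_t,\frac32|p_t|\delta_t]$. Every narrow child has $\ell\in J$. Now take any wide parent, and fix a component of $z_t$ orthogonal to $p_t$ with norm at most $R\delta_t/2$. As the parallel component runs over $[-2\delta_t,2\delta_t]$, the child stays wide and $\ell$ covers $J$.

For a given wide parent, let $f$ and $f_0$ be the sub-probability densities of $\ell$ on the events that the child is wide and narrow, respectively. Changing variables in the parallel component gives, on $J$,

$$f\ge g:=\kappa v_{n-1}\Big(\frac{R\delta_t}2\Big)^{n-1}\frac{2}{3|p_t|},\qquad f_0\le\kappa^{-1}v_{n-1}\delta_t^{n-1}\frac2{|p_t|}=\theta g .$$

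If the parent is not narrow, then $f_0=0$.

*Step 3: marking indistinguishable particles.* We attach auxiliary marks, which the rule does not see. Mark the fixed particle at time $u$. Only children of marked parents can be marked. Among these, mark every narrow child. Mark each other wide child with $\ell\in J$ independently, with probability

$$\frac{g-f_0(\ell)}{f(\ell)-f_0(\ell)} .$$

All narrow descendants are then marked, and all marked particles are wide. For every marked parent, the child is marked with $\ell\in d\ell$ with probability exactly $g\mathbf 1_J(\ell)\,d\ell$. This measure does not depend on the parent.

Let $Y_t$ be the number of offspring assigned to narrow particles at time $t$, divided by the number assigned to marked particles, with $0/0=0$. We claim that

$$\mathbb EY_t\le\theta\,\mathbb EY_{t-1}.\tag{B.1}$$

Condition on everything up to and including the offspring numbers at time $t-1$. The children of marked parents are marked independently, with a common probability. By symmetry, the fraction $Y'$ of marked children that have a narrow parent has conditional mean at most $Y_{t-1}$.

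Condition further on which children are marked, on all unmarked children, on the unordered set of marked costs and on the randomization of the rule. These data determine the sorted cost list. The marked costs are almost surely distinct from each other and from the remaining costs, so the offspring number attached to each of them is also determined.

The marked costs were independent and identically distributed. Their assignment to the marked children is therefore still a uniform random permutation. Given this assignment, a marked child is narrow with probability $f_0(\ell)/g$. This is at most $\theta$ if its parent is narrow, and zero otherwise. Each marked cost thus belongs to a narrow particle with probability at most $\theta Y'$, which proves (B.1).

*Step 4: conclusion.* At time $u+k$, apply (B.1) to the rule that gives every particle one child. If a narrow particle exists, then $Y_{u+k}\ge1/M$. Since $Y_u\le1$, this has probability at most $M\theta^k$. A union bound over the particles at time $u$ and the sequences of radii gives

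$$\mathbb P\Big\{\text{some particle has }\sum_I|z_t|^2\le F/16\Big\}\le M^28^{k+1}\theta^k\le\tfrac12,$$

because $M^2\le e^{2k}$. ∎

To prove Theorem 2(ii), choose $W\ge T/(2(k+1))$ disjoint windows $I$. The output path passes through one particle at the end of each window. Assumption 2, Lemma 4, Cauchy–Schwarz and Assumption 4 give

$$\mathcal E\ge\frac bT\sum_I\frac1{\Sigma_I}\ge\frac bT\,\frac{W^2}{PT}\ge\frac{b}{\log^2M}.\qquad∎$$

## Appendix C. Lower bounds for exponential selection

We use one elementary inequality. If $\xi_1,\dots,\xi_{M-1}$ are independent variables in $[0,1]$ with common mean $q>0$, then

$$\mathbb E\frac1{1+\sum_i\xi_i}=\int_0^1\mathbb E\,x^{\sum_i\xi_i}\,dx\le\int_0^1(1-q+qx)^{M-1}dx\le\frac1{Mq}.\tag{C.1}$$

### C.1. A bound for every temperature

**Lemma 5.** *Under Assumptions 1–3, if $T\ge4\log M$, exponential selection satisfies $\mathcal E\ge b\min\{1,1/(\gamma m)\}$.*

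Taking $\lambda=1$ gives the lower bound of Theorem 1.

**Proof.** Let $k=\lceil\log M\rceil$ and $r^2=\min\{r_0^2/4,1/(\gamma m)\}$. Fix $u$ with $u+k\le T$. We show that, for a small constant $\theta\in(0,1)$, the expected number of particles at time $u+k$ with

$$\sum_{s=u}^{u+k}|z_s|^2\le\theta kr^2\tag{C.2}$$

is at most $1/2$. Summing over disjoint windows and using Assumption 2 then gives $\mathcal E\ge br^2$.

Condition on $\mathcal F_u$ and fix a particle at time $u$. For a continuation $x=x_{u+1:u+k}$, let $\mathbb E^x$ refer to the system in which one line of descent from this particle is prescribed to follow $x$. We call this line the *spine*. The other $M-1$ particles of each generation are drawn as usual.

Let $\varpi_t$ be the selection probability of the spine at time $t$. By exchangeability, the expected number of descendants that satisfy (C.2) is

$$\int_{(\mathrm{C.2})}\mathbb E^x\Big[\prod_{t=u}^{u+k-1}M\varpi_t\Big]\prod_{t=u+1}^{u+k}\rho_t(x_t\mid x_{t-1})\,dx.\tag{C.3}$$

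Fix $x$ satisfying (C.2). Define sets of displacements by

$$\mathcal Z_s=\begin{cases}\{\tilde z:|\tilde z-z_s|\le r,\ p_s\cdot(\tilde z-z_s)\le0\}&\text{if }|z_s|\le r_0/2,\\ \{\tilde z:|\tilde z|\le r\}&\text{otherwise.}\end{cases}$$

From any parent, the displacement of a child falls in $\mathcal Z_s$ with probability at least $\alpha=\kappa v_nr^n/2$. On $\mathcal Z_s$ we have $|\tilde z|^2\le2|z_s|^2+2r^2$ and $p_s\cdot(\tilde z-z_s)\le B|z_s|^2$.

Call a particle off the spine a *companion* if its last ancestor on the spine lives at some time $u'\ge u$ and all its later displacements lie in the sets $\mathcal Z_s$. Tildes refer to the companion and plain symbols to the spine. By (1),

$$\tilde C_v-C_v\le B_2\sum_{s=u'}^v(|z_s|^2+r^2)$$

for a constant $B_2$. Put $g_s=B_2\gamma m(|z_s|^2+r^2)$. For a companion at time $t\le u+k$, summation by parts gives

$$\gamma\sum_{v=u'+1}^{t-1}(\tilde S_v-S_v)=\gamma\sum_{v=u'+1}^{t-1}\lambda^{t-1-v}(\tilde C_v-C_v)\le\sum_{s=u'}^{t-1}g_s ,$$

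since the powers of $\lambda$ sum to at most $m$. Hence the number

$$\omega=\exp\sum_{v=u'}^{t-1}\big(\gamma(\tilde S_v-S_v)-g_v\big)$$

lies in $[0,1]$. Set $\omega=1$ for the spine and $\omega=0$ for all remaining particles.

Let $X_t$ be the sum of $\omega$ over generation $t$, so that $X_u=1$ and $X_t\le M$. A companion is selected with probability $\varpi_te^{-\gamma(\tilde S_t-S_t)}$. Each freely drawn particle at time $t+1$ therefore has conditional mean of $\omega$ at least $\alpha e^{-g_t}\varpi_tX_t$. By (C.1),

$$\mathbb E^x\Big[\frac{M\varpi_t}{X_{t+1}}\,\Big|\,\mathcal F_t\Big]\le\frac{e^{g_t}}{\alpha X_t}.$$

By (C.2), $\sum_tg_t\le Bk$. Iterating the last inequality and using $X_{u+k}\le M$ yields

$$\mathbb E^x\prod_{t=u}^{u+k-1}M\varpi_t\le M\alpha^{-k}e^{Bk}.$$

The domain of integration in (C.3) lies in a ball of $\mathbb R^{nk}$ with volume at most $(2\pi e\theta r^2/n)^{nk/2}$. Summing over the $M$ particles at time $u$, the expected number in question is at most $M^2(B\theta^{n/2})^k$. This is at most $1/2$ for small $\theta$. ∎

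### C.2. Proof of Theorem 3

Let $k=\lfloor m^{1/10}\rfloor$, so that $\log(1+m)\le11\log(k+1)$. Let $\eta\in(0,1)$ be a small constant, chosen below. If $\gamma\log(k+1)<(4/\eta)\log M$, the theorem follows from Lemma 5. We may therefore assume that

$$\gamma\log(k+1)\ge(4/\eta)\log M.\tag{C.4}$$

We show that paths which postpone their costs then displace the paths close to $x^*$.

*Step 1: regular times.* Call $t\in\{k,\dots,T-1\}$ *regular* if

$$\sum_{i=1}^j|p_{t+1-i}|^{-2}\le4Pj\qquad\text{for all }j\le k .$$

The one-sided maximal inequality says that a nonnegative sequence with sum $\Sigma$ has a backward average exceeding $y$ at no more than $\Sigma/y$ indices. By Assumption 4, at least $T-k-T/4\ge T/4$ times are regular.

Fix a regular $t$ and put $u=t-k$. For $s\in(u,t]$ write $i=t+1-s$, and define

$$\zeta_s=-\frac{\eta\,p_s}{i|p_s|^2},\qquad r=\frac{\eta^2}k,\qquad\delta=\frac{\kappa^2r}{64k^2}.$$

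Splitting the sum into dyadic ranges and using regularity gives

$$\sum_{v=u+1}^s|\zeta_v|^2\le16P\eta^2/i.\tag{C.5}$$

In particular, $|\zeta_s|+r\le r_0$ for small $\eta$.

*Step 2: comparing scores.* Condition on $\mathcal F_u$. Except with probability at most $1/M$, every parent drawn at time $u$ has a score within $3\log M/\gamma$ of the least score. By (C.4), this range has length at most $\eta k$. Cover it by $4k^2$ intervals of length $\eta/(4k)$.

Fix one interval. Consider the particles at time $u$ whose scores lie in it and which have $|z_u|\le\delta$; we may assume that there is at least one. Call a descendant of these particles *near* if $|z_v|\le\delta$ at all its times $v>u$. Call it a *rival* if $|z_v-\zeta_v|\le r$ at all those times.

By (1) and (C.5), the sum $\sum_{v=u+1}^s(c_v-c_v^*)$ is $O(\eta^2/i)$ for a near particle and $-\eta/i+O(\eta^2/i)$ for a rival. Let $\Delta_s$ be the first sum minus the second. We fix $\eta$ so small that

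$$\frac{3\eta}{4i}\le\Delta_s\le\frac{5\eta}{4i}.$$

We have $(1-\lambda)(k-1)\le(k-1)/m\le1/5$. The score of a near particle at time $s$ therefore exceeds that of a rival by at least

$$\Delta_s-(1-\lambda)\sum_{v=u+1}^{s-1}\lambda^{s-1-v}\Delta_v-\frac\eta{4k}\ge\frac{\eta}{4i}.\tag{C.6}$$

*Step 3: extinction of the near particles.* For $s>u$, let $N_s$ and $N_s'$ count the near particles and the rivals. Put $Z_s=\pi_s(\text{near})/\pi_s(\text{rival})$ if $N'_s\ge1$, and $Z_s=0$ otherwise. At time $u$ both families consist of the initial particles, so $Z_u=1$. Let

$$\vartheta=\kappa^{-2}(\delta/r)^n\le\frac1{64k^2}.$$

If rivals exist at time $s-1$, the probability that a new particle is near is at most $\vartheta Z_{s-1}$ times the probability that it is a rival. The two events are disjoint, because $\Delta_s>0$. In that case (C.1) gives

$$\mathbb E\Big[\frac{N_s}{N_s'+1}\,\Big|\,\mathcal F_{s-1}\Big]\le\vartheta Z_{s-1}.\tag{C.7}$$

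Together with (C.6), this implies

$$\mathbb EZ_s\le2\vartheta e^{-\gamma\eta/(4i)}\,\mathbb EZ_{s-1}.$$

Suppose that a near particle at time $t$ has a child. There are two possibilities.

- There is a first time $s\le t$ with $N'_s=0$, and then $N_s\ge1$. By (C.7), this has probability at most $\sum_s\vartheta\,\mathbb EZ_{s-1}\le2\vartheta$.
- Rivals exist at time $t$ and a near particle is selected. Since $\sum_{i\le k}1/i\ge\log(k+1)$, condition (C.4) bounds the probability of this by $M\,\mathbb EZ_t\le2\vartheta$.

Summing over the intervals, the total probability is at most $1/M+16k^2\vartheta\le1/2$. With probability at least $1/2$, every path that survives beyond time $t$ thus satisfies $\sum_{s=t-k}^t|z_s|^2>\delta^2$.

Finally, sum over the regular times. Each index $s$ is counted at most $k+1$ times, so Assumption 2 gives

$$\mathcal E\ge\frac{b\,\delta^2}{k+1}\ge\frac b{k^7}\ge\frac bm\ge b\,\frac{\log(1+m)}{m\log M},$$

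where the last step uses $\log(1+m)\le m\le\log M$. ∎
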